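# The Complexity of a Time-Consistent Trade-Off between Cost and Probability in SSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GUBS criterion trades probability-to-goal against cost in Stochastic Shortest Path Problems (SSPs) with dead ends. Its optimal policies must remember the cost already paid. A natural alternative is to ignore that cost and ask for a *consistent* policy, one that the agent never wants to depart from when it applies the criterion to the future alone. We prove that: (*i*) every finite SSP has a randomized stationary consistent policy, under every GUBS utility; (*ii*) for every GUBS utility and every small enough constant $\epsilon$, finding a stationary $\epsilon$-consistent policy in unit-cost SSPs is PPAD-complete, and it is just as hard to find only the *first actions* of an $\epsilon$-consistent policy that depends arbitrarily on the state and the accumulated cost; and (*iii*) for the exponential case eGUBS, a deterministic history-dependent $\epsilon$-consistent controller can be found in time polynomial in the input size, $1/\epsilon$ and a bound on the expected number of steps. The hardness extends to every positive, vanishing, non-geometric discount function. It also extends to time-dependent Markov subgame-perfect equilibria of two-player turn-based discounted games.

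## 1 Introduction

In a Stochastic Shortest Path Problem (SSP) (Bertsekas and Tsitsiklis 1991) with dead ends, the cheapest way to the goal need not be the safest. The GUBS criterion (Freire and Delgado 2017) resolves this conflict with a utility function that adds a fixed reward for the goal to a bounded utility of cost.

Its drawback is that the best action depends on the cost already paid. Freire, Delgado, and Reis (2019) showed that for eGUBS, where the cost utility is exponential, this dependence stops at a computable threshold. The resulting policy can still be too large to store, and they proposed heuristics to shrink it.

This raises the question of whether the dependence can be removed at its source. Suppose that at each step the agent applies GUBS to future costs only, and correctly predicts its own later choices. This is the consistent planning of Strotz (1955) and Phelps and Pollak (1968). It is also the natural model of an agent that cannot commit to a plan.

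On acyclic graphs, consistent plans are found by backward induction (Kleinberg, Oren, and Raghavan 2016). With cycles, randomized stationary ones are known to exist for discounted criteria (Jaśkiewicz and Nowak 2021; Bayraktar et al. 2025; Cao and Wang 2026). GUBS differs because its probability-to-goal term is undiscounted and is discontinuous in the policy.

The closest complexity results concern games. Finding *stationary* equilibria of turn-based discounted games is PPAD-hard (Daskalakis, Golowich, and Zhang 2023; Jin, Muthukumar, and Sidford 2023). Both works obtain efficient algorithms by letting policies depend on time. These algorithms control incentives as measured at the start of play, but not at every later step.

In this paper we show that stationary consistent policies always exist, and then prove a dichotomy. With unit costs, approximately consistent planning is polynomial if the utility is a geometric sequence, and PPAD-complete otherwise. No GUBS utility is geometric. The main point is that dependence on accumulated cost, or time, does not help: the hardness holds for the first actions alone, however the rest of the policy is represented. This also strengthens the results for games. Finally, for eGUBS with bounded expected duration, we show that a different kind of memory makes the problem easy.

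## 2 Stochastic Shortest Path Problem

An SSP $\langle \mathcal S,\mathcal A,P,c,\mathcal G\rangle$ has $n$ states, finitely many actions, transition probabilities $P(s,a,s')$, positive costs $c(s,a)$ and absorbing goal states $\mathcal G$. A *dead end* is a state from which no goal can be reached. A state is *live* if it is neither a goal nor a dead end. In computational statements, probabilities are rational and are listed explicitly.

A history is a sequence $h=(s_0,a_0,\dots,s_t)$ of live states and actions. Its accumulated cost is $C_t=\sum_{i<t}c(s_i,a_i)$. A policy maps histories to distributions over actions. As in Freire, Delgado, and Reis (2019), we distinguish three classes:

- *stationary* policies $\pi(s_t)$;
- *accumulated-cost augmented* policies $\pi(s_t,C_t)$; and
- *non-Markovian* policies $\pi(h)$.

With unit costs, $C_t=t$.

### 2.1 The GUBS Criterion

GUBS uses a bounded, strictly decreasing cost utility $u$ and a goal reward $K_g>0$. A run that misses the goal has infinite cost. After subtracting a constant from $u$, such a run is worth $0$, and GUBS becomes a case of the following definition.

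**Definition 1 (Admissible utility).** *A function $g(C)=K_g+u(C)$ is admissible if $K_g\ge0$ and $u$ is positive, bounded and tends to $0$ as $C\to\infty$. A run is worth $g(C)$ if it reaches a goal at cost $C$, and $0$ if it never does. We call $g$ geometric if $g(1),g(2),\dots$ is a geometric sequence.*

The eGUBS criterion is $g(C)=K_g+e^{\lambda C}$, with fixed $K_g>0$ and $\lambda<0$. No GUBS utility is geometric, because a geometric sequence with a positive finite limit is constant.

The case $K_g=0$ includes hyperbolic and quasi-hyperbolic discounting. Indeed, a unit-cost SSP is a Markov decision process whose reward is the probability of entering a goal, with weight $g(t+1)$ on the reward $t$ steps ahead.

### 2.2 The Class PPAD

PPAD (Papadimitriou 1994) is the complexity class of approximate Brouwer fixed points and Nash equilibria. We call a search problem PPAD-complete if there are polynomial-time reductions in both directions between it and a complete problem of that class. We use two known results.

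**Theorem 1 (2D-Brouwer** (Chen and Deng 2009)**).** *Let a Boolean circuit color the points $p\in\{0,\dots,N\}^2$ with colors $0,1,2$, where $N$ is given in binary. Suppose that points with $p_1=0$ have color 1, the other points with $p_2=0$ have color 2, and the remaining boundary points have color 0. Then some unit square is trichromatic, and finding one is PPAD-complete.*

**Theorem 2 (Approximate fixed points** (Etessami and Yannakakis 2010)**).** *Consider a family of maps $F$ from explicitly given rational polytopes to themselves. Suppose they are computable in polynomial time and have Lipschitz constants at most $2^{\mathrm{poly}}$ in the instance size. Then finding $x$ with $\|F(x)-x\|_\infty\le\zeta$, for $\zeta$ given in binary, is in PPAD.*

## 3 Time-Consistent GUBS

**Definition 2 (Consistent policy).** *Let $Q^\pi(h,a)$ be the expected utility of taking action $a$ after history $h$ and then following $\pi$, where $g$ is applied only to the cost paid from that action onwards. The policy $\pi$ is $\epsilon$-consistent if, for all $h$ and $a$,*
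$$Q^\pi(h,a)\le \sum_{b}\pi(b\mid h)\,Q^\pi(h,b)+\epsilon .$$
*It is consistent if this holds with $\epsilon=0$.*

To handle the discontinuity of the probability-to-goal, we first discount it. Fix $\kappa\in(0,1)$ and a stationary policy $\pi$. Let $\tau$ be the number of steps to the goal and $C$ the cost paid, and define
$$p(s)=\mathrm E_s^\pi[\kappa^\tau\mathbf 1_{\tau<\infty}],\qquad U^\pi(s)=\mathrm E_s^\pi[u(C)\mathbf 1_{\tau<\infty}].$$
Let $p(s,a)$ and $U^\pi(s,a)$ be the same expectations when the first action is $a$. Put $Q^\pi_\kappa(s,a)=K_g\,p(s,a)+U^\pi(s,a)$.

**Lemma 1 (Escape).** *Let a stationary $\pi$ be $\delta$-consistent with respect to $Q_\kappa^\pi$, and let $Z$ be a non-empty set of live states. There are $s\in Z$, an action $a$ and a state $s'$ with $P(s,a,s')>0$ such that $s'$ is neither in $Z$ nor a dead end, and*
$$U^\pi(s)\ge U^\pi(s,a)-\delta .$$

*Proof.* Consistency gives
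$$K_g\,p(s,a)+U^\pi(s,a)\le K_g\,p(s)+U^\pi(s)+\delta.$$
So it suffices to find such a triple with $p(s,a)\ge p(s)$.

Suppose the maximum of $p$ on $Z$ is positive, and let $s$ attain it. Since $p(s)$ is an average of the values $p(s,a)$, some action satisfies
$$p(s)\le p(s,a)=\kappa\sum_{s'}P(s,a,s')p(s').$$
One of its successors has $p(s')>p(s)$, so it is neither in $Z$ nor a dead end.

If instead $p$ vanishes on $Z$, take the first transition that leaves $Z$ on a path from $Z$ to a goal. □

**Theorem 3 (Existence).** *For every admissible $g$, every SSP has a randomized stationary consistent policy.*

*Proof.* Costs are bounded away from zero and $u\to0$. Hence $U^\pi$ and $Q_\kappa^\pi$ are uniform limits of polynomials in the stationary policy $\pi$, and are continuous. Kakutani's theorem gives a stationary $\pi_\kappa$ that uses only actions maximizing $Q_\kappa^{\pi_\kappa}(s,\cdot)$. Take a sequence $\kappa\to1$ along which $\pi_\kappa\to\pi$.

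Suppose the set $Z$ of live states with $U^\pi(s)=0$ is non-empty. Along a subsequence, Lemma 1 returns the same triple $(s,a,s')$. In the limit, $0=U^\pi(s)\ge U^\pi(s,a)$. But $\pi$ reaches a goal from $s'$ with positive probability, and $u>0$. So $U^\pi(s,a)>0$, a contradiction.

Thus $\pi$ can reach a goal from every live state, and its transition matrix $P_\pi$ on the live states has spectral radius below 1. Therefore $(I-\kappa P_{\pi_\kappa})^{-1}\to(I-P_\pi)^{-1}$. It follows that the vectors $p$ converge to the probability-to-goal of $\pi$. So $Q_\kappa^{\pi_\kappa}\to Q^\pi$, and the consistency inequalities pass to the limit. □

**Definition 3 (Search problems).** *Fix $g$ and $\epsilon>0$. The input is a unit-cost SSP.*

- *STATIONARY$(g,\epsilon)$ asks for a stationary $\epsilon$-consistent policy.*
- *FIRST-STEP$(g,\epsilon)$ asks for a map $d$ from live states to actions with the following property: for some $\epsilon$-consistent accumulated-cost augmented policy $\pi$, each $d(s)$ is a most probable action of $\pi(s,0)$.*

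A solution of the first problem gives a solution of the second.

**Theorem 4 (Upper bound).** *For every admissible $g$ and every fixed $\epsilon>0$, STATIONARY$(g,\epsilon)$ reduces in polynomial time to a problem in PPAD.*

*Proof.* Rescale so that $g\le1$. By changing $g$ by at most $\epsilon/4$ on the positive integers, we may assume that:

- $K_g\in[0,1]$ and all values $u(C)\in(0,1]$ are rational;
- $u(0)=1$; and
- $u(C+1)=u(C)/2$ for all large $C$.

It suffices to achieve $\epsilon/2$-consistency for this utility. Fix $\rho\in(0,1]$ with $u(C+1)\ge\rho\, u(C)$ for all integers $C\ge 0$. Let $\mu$ be the least positive transition probability, and let $\omega=(\mu\rho)^n/2$.

Suppose $\pi$ is $\delta$-consistent for $Q_\kappa^\pi$, with $\delta\le\omega/n$. Start with $Z$ equal to the set of live states, and repeatedly remove the state $s$ given by Lemma 1. Its successor $s'$ is a goal or was removed earlier, and
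$$U^\pi(s)\ge U^\pi(s,a)-\delta\ge\mu\rho\,U^\pi(s')-\delta.$$
By induction, the $j$-th state removed has $U^\pi(s)\ge(\mu\rho)^j-j\delta\ge\omega$.

Choose $H$, polynomial in the input size, with $u(C)\le\omega/2$ for $C>H$. From every live state, $\pi$ then reaches a goal within $H$ steps with probability at least $\omega/2$. It therefore spends at most $2H/\omega$ expected steps in live states. Since $1-\kappa^\tau\le(1-\kappa)\tau$,
$$|Q^\pi-Q^\pi_\kappa|\le(1-\kappa)(1+2H/\omega).$$
Hence there are $\delta$ and $\kappa$ of polynomial bit length for which every such $\pi$ is $\epsilon/2$-consistent.

To find such a $\pi$, let $F(\pi)(s)$ be the Euclidean projection of $\pi(s)+Q^\pi_\kappa(s,\cdot)$ onto the simplex. The values $Q^\pi_\kappa$ are obtained from rational linear systems, so $F$ is computable in polynomial time. The probability of first reaching a goal at step $t$ is $t|\mathcal A|$-Lipschitz in $\pi$, and $\sum_t t(K_g\kappa^t+u(t))\le2^{\mathrm{poly}}$. So Theorem 2 applies.

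Finally, suppose $\pi'=F(\pi)$ is within $\zeta$ of $\pi$. At each state and for each distribution $y$, the projection inequality gives
$$\langle Q_\kappa^\pi,y-\pi'\rangle\le\langle\pi'-\pi,y-\pi'\rangle\le2\zeta.$$
Since $Q_\kappa^\pi\le 2$, the policy $\pi$ is $(2+2|\mathcal A|)\zeta$-consistent for $Q^\pi_\kappa$. Take $\zeta=\delta/(2+2|\mathcal A|)$. □

## 4 Hardness of Accumulated-Cost Augmented Policies

Choices at cost $t$ respond to choices at cost $t+1$. The first actions of a consistent policy are thus the result of a computation that has run backwards for arbitrarily long. We cannot initialize this computation, and randomized choices can corrupt its bits. The proof has three phases:

1. building circuits that always output an almost definite integer, whatever their input;
2. making every approximately consistent policy iterate such a circuit; and
3. designing an iteration that is either close to a fixed point or has had time to finish an exhaustive search.

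### 4.1 Ternary Circuits

We use gates from the Pure-Circuit problem (Deligkas et al. 2022), but only in acyclic circuits.

**Definition 4 (Ternary circuit).** *A ternary circuit is an acyclic circuit whose wires take values in $\{0,1,\bot\}$. Its outputs are gate outputs that no gate reads. An assignment to the wires is legal if it obeys these rules:*

- *NOT negates a Boolean input.*
- *AND outputs 0 if either input is 0, and outputs 1 if both are 1. OR is dual.*
- *SPLIT has one input and two outputs. At least one output is Boolean, and a Boolean input is copied to both.*

*There are no other constraints. For a ternary string $w$, $\operatorname{res}(w)$ is the set of Boolean strings obtained by replacing each $\bot$ by a bit.*

The next lemma adapts the copy-and-vote construction of Friedrichs, Függer, and Lenzen (2018).

**Lemma 2 (Safe evaluation).** *From a Boolean circuit $f:\{0,1\}^r\to\{0,1\}$ one can build, in polynomial time, a ternary circuit with the following property. If $f$ is constant on $\operatorname{res}(w)$, then every legal output on input $w$ equals that constant.*

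*Proof.* Feed each input into a binary tree of SPLIT gates with $2r+1$ leaves. The wires carrying $\bot$ in a tree form a path from the root, so at most one leaf carries $\bot$.

This gives $2r+1$ copies of the input string. At least $r+1$ of them are Boolean, and these belong to $\operatorname{res}(w)$. Evaluate $f$ on every copy, and combine the results with a majority circuit made of AND and OR gates.

Suppose $r+1$ results are 1. By induction over the majority circuit, every gate that would be 1 if all other results were 0 is forced to be 1. So the output is 1. The case of 0 is dual. □

We encode integers in the reflected Gray code, in which consecutive integers differ in exactly one bit. Friedrichs, Függer, and Lenzen also use this code to contain indefinite bits. The repeated halving below is in the spirit of approximate agreement (Dolev et al. 1986).

**Lemma 3 (Integer registers).** *From a Boolean circuit $f:\{0,1\}^r\to\{0,\dots,M\}$, with $M$ in binary, one can build in polynomial time a ternary circuit with the following property. For every input $w$ and every legal output $w'$, the set $\operatorname{res}(w')$ encodes one integer or two consecutive integers. These lie between the minimum and the maximum of $f$ on $\operatorname{res}(w)$.*

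*Proof.* We maintain a list of wires $y$ and an integer-valued Boolean circuit $h$, initially $w$ and $f$. Write $X=h(\operatorname{res}(y))$, and call $[\min X,\max X]$ its hull.

Suppose $X$ has diameter at most an even number $D$. Let $R$ be a residue class modulo $8D$, and let $\operatorname{near}(z)$ be a point of $R$ nearest to $z$. A *cut* at $R$ is the following operation. Evaluate the predicate $h>\operatorname{near}(h)$ on $y$ by Lemma 2. Feed the result to a SPLIT gate, and append its outputs $b_1,b_2$ to $y$. Then replace $h$ by
$$h'=\begin{cases}
h&\text{if }|h-\operatorname{near}(h)|>D,\\
\min(h,\operatorname{near}(h))&\text{otherwise, if } b_1+b_2=0,\\
\operatorname{near}(h)&\text{otherwise, if } b_1+b_2=1,\\
\max(h,\operatorname{near}(h))&\text{otherwise, if } b_1+b_2=2.
\end{cases}$$

We claim that the new hull lies within the old one and has no point of $R$ in its interior. If no point of $X$ is within $D$ of $R$, then $X$ is unchanged and the claim holds. Otherwise all of $X$ is within $2D$ of a single $e\in R$, so $\operatorname{near}(z)=e$ throughout $X$. There are two cases.

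- *The predicate $z>e$ is constant on $X$.* Then both new bits equal that constant. So $X$ is unchanged, and it lies on one side of $e$.
- *The predicate is not constant.* Then $\min X\le e<\max X$, and all of $X$ is within $D$ of $e$. One of the new bits is Boolean. If it is 0, no resolution has $b_1+b_2=2$, and the new set lies in $[\min X,e]$. If it is 1, the new set lies in $[e,\max X]$.

This proves the claim. Now cut successively at the classes of $0,D/2,\dots,15D/2$. Afterwards no multiple of $D/2$ is interior to the hull, so the diameter is at most $D/2$.

Start from the least power of two $D>M$. After $O(\log M)$ cuts the diameter is at most 1. Each cut adds only $\mathrm{poly}(\log M)$ gates to $h$, so the whole construction has polynomial size.

Finally, evaluate each bit of the Gray code of $h$ by Lemma 2. If $|X|=1$, all bits are forced. If $|X|=2$, all are forced except the single bit in which the two codes differ. □

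### 4.2 Simulating Circuits with an SSP

Consider a ternary circuit with equally many inputs and outputs. A *backward run* is an infinite sequence $w^0,w^1,\dots$ in which each $w^j$ is a legal output on input $w^{j+1}$.

As in reductions to Nash equilibrium (Daskalakis, Goldberg, and Papadimitriou 2009), we store a value in the probability of an action. A probability *reads* 0 if it is at most $0.1$, reads 1 if it is at least $0.9$, and reads $\bot$ otherwise.

**Lemma 4 (Simulation).** *For every admissible non-geometric $g$ there is $\epsilon_g>0$ for which the following holds. From a ternary circuit with equally many inputs and outputs, one can build in polynomial time a unit-cost SSP with actions $\{0,1\}$, a list of output states and an integer $\Lambda\ge1$. For every $\epsilon_g$-consistent accumulated-cost augmented policy, the probabilities of action 1 at the output states, at costs $0,\Lambda,2\Lambda,\dots$, read as a backward run.*

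*Moreover, under any policy, the expected number of steps in live states is at most a constant that depends only on $g$.*

*Proof.* **Units.** A unit has at most two inputs $x_j\in[0,1]$ and a test $\ell(x)=\sum_j\sigma_jx_j-\theta$, with $\sigma_j=\pm1$. Its value must read 1 when $\ell\ge1/6$, and must read 0 when $\ell\le-1/6$. The following tests enforce the gate rules and provide a copy operation.

| Gate | Test |
|---|---|
| NOT | $1/2-x_1$ |
| AND | $x_1+x_2-3/2$ |
| OR | $x_1+x_2-1/2$ |
| SPLIT | two units with the same input: $x_1-1/3$ and $x_1-2/3$ |
| copy | $x_1-1/2$ |

For SPLIT, note that one of the two tests always has absolute value at least $1/6$.

Insert copy units to arrange the circuit in layers $1,\dots,\Lambda$. Each unit reads only the preceding layer, the two units of a SPLIT read the same unit, and the outputs form layer $\Lambda$. This preserves legality, because copies preserve Boolean values and no rule forces $\bot$. Let layer 1 read layer $\Lambda$ in place of the circuit inputs.

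We create one state per unit. Its value at cost $t$ is the probability of action 1 there. It suffices to make this value obey the unit's test on the values of its inputs at cost $t+1$. Reading layer $i$ at cost $(j+1)\Lambda-i$ then shows that $w^j$ is a legal output on input $w^{j+1}$.

**Two lotteries.** Rescale so that $g\le1$. Since $g$ is positive and not geometric, there is $k\ge1$ with $g(k)g(k+2)\ne g(k+1)^2$. Consider two lotteries, each implemented by a chain of forced moves:

- reach the goal at cost $k$ with probability $g(k+1)$;
- reach the goal at cost $k+1$ with probability $g(k)$.

The cost includes the action that starts the lottery, and failure leads to a dead end. Both lotteries are worth $g(k)g(k+1)$ at the moment of choice. Seen from one step earlier, they are worth $g(k+1)^2$ and $g(k)g(k+2)$. Name them $L_0,L_1$ so that these earlier values are $\alpha$ and $\alpha+\Delta$, with $\Delta>0$.

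**Transitions.** For each type of unit, choose $b_0,b_1\ge0$ with
$$g(1)(b_1-b_0)=-\tfrac12\Big(\alpha\sum_j\sigma_j+\Delta\theta\Big).$$
Let $B$ bound these finitely many numbers, and fix a rational $\eta>0$ with $\eta(2+B)\le\Delta/96$. At the state of a unit, action $a\in\{0,1\}$:

- starts $L_a$ with probability $1/2$;
- moves to each input $j$ that has $\sigma_j=2a-1$, with probability $\eta$ each;
- enters the goal with probability $\eta b_a$; and
- enters a dead end with the remaining probability.

Let $x_j$ be the value of input $j$ at cost $t+1$. To the agent choosing at cost $t$, arriving at that input is worth
$$\tfrac12(\alpha+\Delta x_j)+\xi_j,\qquad 0\le\xi_j\le\eta(2+B)\le\Delta/96,$$
where $\xi_j$ accounts for all outcomes other than the lotteries. Therefore
$$Q^\pi(h,1)-Q^\pi(h,0)=\eta\Big(\frac\Delta2\,\ell(x)+\sum_j\sigma_j\xi_j\Big).$$
If $|\ell(x)|\ge1/6$, this difference has the sign of $\ell(x)$ and absolute value at least $\eta\Delta/16$.

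**Rounding.** A visit to a unit is followed by another with probability at most $1/2$. So there are at most 2 such visits in expectation, and at most $k+2$ expected steps in live states.

Keep the transitions between units unchanged, and replace the other constants by rationals, changing each transition distribution by at most $\zeta$ in total variation. Every $Q$-value then changes by at most $2\zeta$. For a small fixed $\zeta$, the gap remains at least $\eta\Delta/20$. With $\epsilon_g=\eta\Delta/200$, the worse action has probability at most $0.1$, as required. □

### 4.3 The Dichotomy

The idea is to move a point very slowly along a Brouwer displacement field. Its fine position enumerates candidate solutions, and a register records each solution that it passes. If the point is not near a zero of the field, it has been moving steadily for long enough to pass every candidate.

**Lemma 5 (Every backward run reveals a solution).** *From an instance of 2D-Brouwer one can build, in polynomial time, a ternary circuit with the following property. For every backward run, a trichromatic square can be computed in polynomial time from any element of $\operatorname{res}(w^0)$.*

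*Proof.* **The field.** Assign the vectors $(-1,-1)$, $(1,0)$, $(0,1)$ to the colors $0,1,2$. Interpolate bilinearly to obtain $v:[0,N]^2\to[-1,1]^2$. Then:

- (a) $\|v(p)-v(p')\|_\infty\le4\|p-p'\|_\infty$;
- (b) $\|v\|_\infty\ge1/3$ on every square that is not trichromatic, because this bound holds for convex combinations of any two of the three vectors; and
- (c) $v_i(p)\ge0$ when $p_i=0$, and $v_i(p)\le0$ when $p_i=N$.

**The iteration.** Number the $m=N^2$ unit squares from $0$ to $m-1$. Partition the integers into blocks $\{3l,3l+1,3l+2\}$. Such a block has *name* $l\bmod m$, and it is *marked* if the square with that number is trichromatic. Marked blocks exist and recur with period $3m$.

Let $L=100m$ and $M=LN$. Define a map on the points $(x_1,x_2,y_1,y_2)\in\{0,\dots,M\}^4$ by
$$x_i'=x_i+\operatorname{sgn}v_i(x/L),\qquad
y_i'=\begin{cases}\text{the name of the block of }x_i&\text{if that block is marked,}\\ y_i&\text{otherwise.}\end{cases}$$
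By (c), the map stays in range. Apply Lemma 3 to each of its four coordinates, reading the input as four Gray codes truncated to $M$.

In a backward run, every $w^j$ is an output. So $\operatorname{res}(w^j)$ encodes a box
$$B^j=X_1^j\times X_2^j\times Y_1^j\times Y_2^j$$
whose sides consist of one integer or two consecutive integers. Each side of $B^{j-1}$ lies between the extreme values of the corresponding coordinate of the map on $B^j$. In particular, $|\min X_i^{j-1}-\min X_i^j|\le2$.

**Decoding.** Given $(x,y)\in B^0$, test five candidates: a square containing $x/L$, the names of the blocks of $x_1$ and $x_2$, and the numbers $y_1$ and $y_2$. We show that one of them is trichromatic.

Suppose the first is not. By (b), $|v_i(x/L)|\ge1/3$ for some $i$. Assume $v_i(x/L)>0$. The negative case is its mirror image, with maxima in place of minima.

For $j\le3m$, the first two coordinates of every point of $B^j$ are within $2j+1\le7m$ of $x$. By (a), the value of $v_i$ there differs from $v_i(x/L)$ by at most $0.28$, so it is positive. Writing $z^j=\min X_i^j$, we obtain
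$$z^{j-1}-z^j\in\{1,2\}\qquad(1\le j\le3m).$$

Consequently, if the increasing sequence $z^{3m},\dots,z^0$ starts below $3l$ and ends at or above it, then its first term at or above $3l$ equals $3l$ or $3l+1$. At that index, $X_i^j$ lies entirely in the block that starts at $3l$.

Since $z^0-z^{3m}\ge3m$, this happens for some marked block. Let $k$ be the least index for which $X_i^k$ lies entirely in a marked block, and let $\nu$ be the name of that block. If $k=0$, the block of $x_i$ gives a solution. Otherwise $y_i'=\nu$ throughout $B^k$, so $Y_i^{k-1}=\{\nu\}$.

It remains to show that this record is not corrupted. Suppose that, for some $0<j<k$, the set $X_i^j$ meets a different marked block, starting at $3l$. Then
$$z^k<3l\le z^j+1\le z^0.$$
By the observation above, some $X_i^{j'}$ with $j'<k$ lies entirely in that block. This contradicts the choice of $k$.

Hence, for $0<j<k$, if $Y_i^j=\{\nu\}$ then $y_i'=\nu$ throughout $B^j$, and $Y_i^{j-1}=\{\nu\}$. By induction, $y_i=\nu$. □

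**Theorem 5 (Dichotomy).** *Let $g$ be admissible.*

1. *If $g$ is geometric, then STATIONARY$(g,\epsilon)$ and FIRST-STEP$(g,\epsilon)$ are solvable in polynomial time for every fixed $\epsilon>0$.*
2. *Otherwise, both are PPAD-complete for every sufficiently small fixed $\epsilon>0$. This includes every GUBS utility. Hardness holds with two actions and a constant bound on the expected number of steps in live states.*

*Proof.* If $g(C)=\alpha\gamma^C$ on the positive integers, admissibility gives $\gamma<1$. Consistency of a stationary policy is then Bellman's optimality condition for a discounted problem. Replace $\gamma$ by a rational that changes $g$ uniformly by at most $\epsilon/2$, and solve that problem by linear programming.

Otherwise, apply Lemma 4 to the circuit of Lemma 5, and let $\epsilon\le\epsilon_g$. The most probable actions at the output states at cost 0 form an element of $\operatorname{res}(w^0)$. So 2D-Brouwer reduces to FIRST-STEP, which reduces to STATIONARY. Theorem 4 completes the proof. □

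**Corollary 1 (Deterministic policies).** *For admissible non-geometric $g$ and $\epsilon\le\epsilon_g$, FIRST-STEP$(g,\epsilon)$ is PSPACE-hard if $\pi$ is required to be deterministic, even on instances where such a policy exists.*

*Proof.* Take a polynomial-space computation that halts within $2^r$ steps and then keeps its final configuration. Define a Boolean map $f$ on triples consisting of a counter, a configuration and an answer bit. While the counter is below $2^r$, $f$ increments it and advances the configuration. Otherwise $f$ stores in the answer bit whether the configuration accepts, and resets the counter and the configuration. From any starting triple, the answer bit is correct from the second reset onwards.

Apply Lemma 4 to a circuit for $f$. A deterministic policy produces no $\bot$, so $w^0=f^j(w^j)$ for all $j$. Thus $w^0$ contains the correct answer.

A deterministic consistent policy exists: take a periodic orbit of the simultaneous Boolean update of all units, and traverse it backwards as the cost increases. On Boolean inputs every test has $|\ell|\ge1/3$, so every choice is a best response. □

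For games, call a profile of time-dependent Markov strategies *$\epsilon$-subgame-perfect* if no player can gain more than $\epsilon$ by deviating from any state at any time, with payoffs discounted to that time.

**Corollary 2 (Turn-based games).** *Consider two-player turn-based stochastic games with discount factor $1/2$, two actions and rewards in $[-1,1]$. For $\epsilon=1/16000$, it is PPAD-hard to list, for all states, the most probable first actions of some time-dependent Markov $\epsilon$-subgame-perfect profile.*

*Proof.* Use the units of Lemma 4 with an even number of layers, and let the players own alternate layers. Put $\eta=1/100$. At a unit, action $a$ pays $-a\eta\theta/2$ to the owner and $a$ to the other player. It moves to each input with $\sigma_j=2a-1$ with probability $\eta$, and otherwise to an absorbing state with no rewards.

All values lie in $[-2,2]$. So the owner of a unit values its input $j$, at the next time step, at $x_j+\xi_j$ with $|\xi_j|\le2\eta$. The advantage of action 1 is $\frac\eta2(\ell(x)+\sum_j\sigma_j\xi_j)$. If $|\ell(x)|\ge1/6$, this has the sign of $\ell(x)$ and absolute value at least $1/1600$. The worse action therefore has probability at most $0.1$, and Lemma 5 applies. □

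## 5 An Algorithm for Non-Markovian Policies

The reduction relies on all readers of a unit seeing the same value at a given cost. Non-Markovian policies need not have this property. For eGUBS, we exploit this with the promised-value method of Abreu, Pearce, and Stacchetti (1990).

Suppose that every policy, from every state, spends at most $T$ expected steps in live states. Let
$$R=\lceil2(K_g+1)(n+1)T/\epsilon\rceil,\qquad \mathcal Y=\{0,1/R,\dots,1\}^2.$$
A *promise* $y\in\mathcal Y$ estimates the probability-to-goal and the expected exponential utility. Its score is $W(y)=K_gy_1+y_2$.

Choose rationals $\gamma_{s,a}\in[0,1]$ within $1/R$ of $e^{\lambda c(s,a)}$. For a family $z=(z^{s'})_{s'\in\mathcal S}$ of promises, define
$$\Phi(s,a,z)=\sum_{s'}\Big\lfloor P(s,a,s')\,\big(z_1^{s'},\ \gamma_{s,a}z_2^{s'}\big)\Big\rfloor\in\mathcal Y,$$
where each coordinate is rounded down to a multiple of $1/R$.

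**Algorithm 1** Promise Iteration.

1. Set $E(s)=\{(1,1)\}$ at goals, $E(s)=\{(0,0)\}$ at dead ends, and $E(s)=\mathcal Y$ at live states.
2. Repeat the following, simultaneously for all live $s$, until $E$ does not change:
   - $Y(s,a)\leftarrow\{\Phi(s,a,z): z^{s'}\in E(s')\text{ for all }s'\}$ for each action $a$;
   - $m(s)\leftarrow\max_a\min_{y\in Y(s,a)}W(y)$;
   - $E(s)\leftarrow\{y\in\bigcup_aY(s,a):W(y)\ge m(s)\}$.
3. Return the following controller, started with any promise in $E(s_0)$:
   - At state $s$ with promise $y$, fix $a$ and $z\in\prod_{s'}E(s')$ with $y=\Phi(s,a,z)$, and prescribe $a$.
   - If an action $b\ne a$ is taken instead, replace $z$ by a family in $\prod_{s'}E(s')$ that minimizes $W(\Phi(s,b,z))$.
   - On reaching $s'$, adopt the promise $z^{s'}$.

**Theorem 6 (Consistent controllers for eGUBS).** *Under the bound $T$ above, Algorithm 1 returns a deterministic $\epsilon$-consistent controller with at most $(R+1)^2$ memory values. It runs in time polynomial in the input size, $T$ and $1/\epsilon$.*

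*Proof.* The sets $E(s)$ stay non-empty, because all of $Y(s,a)$ survives for an action $a$ attaining $m(s)$. Shrinking $E$ can only shrink the sets $Y$ and raise $m$, so the update is monotone. The iterates therefore decrease, and they stabilize after at most $n(R+1)^2$ changes. Each $Y(s,a)$ is a sum of $n$ subsets of the grid. It can be computed, with witnesses, by adding one subset at a time.

The true pair of probability-to-goal and expected exponential utility obeys the recursion $\Phi$ with exact factors and no rounding. Each step in a live state contributes an error of at most $(n+1)/R$ per coordinate, and there is no error at goals or dead ends. Unrolling the recursion shows that a promise differs from the true pair by at most $(n+1)T/R$ per coordinate. The same bound holds for $\Phi(s,b,z)$ after a deviation $b$, since deviating once is also a policy.

Scores are thus accurate to within $\epsilon/2$. The prescribed action is worth at least $m(s)-\epsilon/2$, and every deviation is worth at most $m(s)+\epsilon/2$. □

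For eGUBS, Lemma 4 can use $k=1$, so the hard instances have $T\le3$. Algorithm 1 therefore runs in polynomial time on the same instances on which FIRST-STEP is PPAD-hard.

## 6 Conclusion

Applying GUBS to future costs alone always yields a randomized stationary consistent policy. For every GUBS utility, however, finding one to within a small constant is PPAD-complete in unit-cost SSPs. The accumulated cost, which is all the memory that optimal GUBS policies need, does not make even the first actions easier to find. For eGUBS with bounded expected duration, remembering a promised value does.

These results concern consistency, which is a different requirement from optimality at the initial state. They give no guarantee on the initial GUBS value of a consistent policy. Finding consistent controllers of high initial value, and removing the dependence on $T$ from Theorem 6, are left open.

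## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58(5).

Bayraktar, E.; Huang, Y.-J.; Wang, Z.; and Zhou, Z. 2025. Relaxed equilibria for time-inconsistent Markov decision processes. *Mathematics of Operations Research*.

Bertsekas, D. P., and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3).

Cao, F., and Wang, Z. 2026. Time-inconsistent MDPs with entropy regularization: Equilibrium existence and policy iteration. arXiv:2608.20811.

Chen, X., and Deng, X. 2009. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science* 410(44).

Daskalakis, C.; Goldberg, P. W.; and Papadimitriou, C. H. 2009. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1).

Daskalakis, C.; Golowich, N.; and Zhang, K. 2023. The complexity of Markov equilibrium in stochastic games. In *COLT*.

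Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*.

Dolev, D.; Lynch, N. A.; Pinter, S. S.; Stark, E. W.; and Weihl, W. E. 1986. Reaching approximate agreement in the presence of faults. *Journal of the ACM* 33(3).

Etessami, K., and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6).

Freire, V., and Delgado, K. V. 2017. GUBS: A utility-based semantic for goal-directed Markov decision processes. In *AAMAS*.

Freire, V.; Delgado, K. V.; and Reis, W. A. S. 2019. An exact algorithm to make a trade-off between cost and probability in SSPs. In *ICAPS*.

Friedrichs, S.; Függer, M.; and Lenzen, C. 2018. Metastability-containing circuits. *IEEE Transactions on Computers* 67(8).

Jaśkiewicz, A., and Nowak, A. S. 2021. Markov decision processes with quasi-hyperbolic discounting. *Finance and Stochastics* 25.

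Jin, Y.; Muthukumar, V.; and Sidford, A. 2023. The complexity of infinite-horizon general-sum stochastic games. In *ITCS*.

Kleinberg, J.; Oren, S.; and Raghavan, M. 2016. Planning problems for sophisticated agents with present bias. In *EC*.

Papadimitriou, C. H. 1994. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48(3).

Phelps, E. S., and Pollak, R. A. 1968. On second-best national saving and game-equilibrium growth. *Review of Economic Studies* 35(2).

Strotz, R. H. 1955. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23(3).
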